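# Minimax Rates for Plug-in Dose Rules Under Misspecification: One Fitted Regression for Every Dose Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-in dose rule maximizes a fitted outcome regression, net of a cost for the dose. We determine how well a single fit can compete with the best rule in a class of VC type. Doses are $k$-dimensional and have a known assignment density bounded away from zero. The regression has known Hölder smoothness $\beta\ge2$ in the dose and is arbitrary in the covariates. We construct one fit whose plug-in rules have regret $n^{-1/(2+k/\beta+k/2)}$, up to logarithms, simultaneously for all bounded costs, where maximization is carried out to a tolerance of the same order. No plug-in procedure can make both its tolerance and its worst-case regret of smaller order. For linear costs, the same fit attains $n^{-1/(2+k/\beta)}$ at every price vector in the unit cube and $n^{-2(\beta-1)/(3\beta+k-2)}$ on average over prices, again up to logarithms and with no concavity or margin condition. For the class of clipped linear rules this average rate is minimax, and if $\beta>2$ no method that returns a member of the class attains it. The fit is randomized across patients unless some covariate is continuous, and our construction is not computationally efficient.

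## 1. Introduction

Chen, Zeng, and Kosorok (2016) extended outcome weighted learning (OWL) to continuous doses. In their comment, Luedtke and van der Laan (2016, hereafter LvdL) showed that plug-in rules can have regret close to $n^{-1}$ when the outcome regression is accurately estimated and is concave near interior maxima. They weighed this against a weakness. Under misspecification, a value-based method such as OWL still approaches the best rule in its class. For a fit $m_n$ from a working model $\mathcal M$, the convergence

$$\operatorname{Risk}(m_n)\to\inf_{m\in\mathcal M}\operatorname{Risk}(m)$$

gives no such guarantee.

We ask whether this weakness is inherent to plug-in methods. For one decision problem the question is empty, because every rule maximizes some function. What distinguishes a plug-in method is that one fit serves many problems: users who weigh toxicity or expense differently each subtract their own cost $c(a)$ and maximize. We therefore require a single fit to be robust for a whole family of costs.

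Under conditions (C1)–(C3) below, and ignoring logarithms, we establish the following.

- **Section 2:** One fit has best-in-class regret $n^{-1/(2+k/\beta+k/2)}$ for all bounded costs at once, with maximization to a tolerance of that order.
- **Section 3:** No plug-in procedure improves this rate, even for convex increasing costs. A value-based method that is refitted for each cost is polynomially faster.
- **Section 4:** For linear costs the ranking reverses. The same fit is minimax over prices in $[0,1]^k$. On average over prices it attains the minimax rate $n^{-2(\beta-1)/(3\beta+k-2)}$, which methods confined to the class cannot attain in general if $\beta>2$. If strong concavity is known to hold, it attains $n^{-2(\beta-1)/(2\beta+k)}$ at every such price.

For a single drug and very smooth curves, these four exponents approach $2/5$, $1/2$, $2/3$, and $1$.

Kallus and Zhou (2018) and Ai, Fang, and Xie (2024) study value-based dose rules. The latter obtain the rate $n^{-\beta/(2\beta+1)}$ for VC classes and scalar doses. Wang, Blanchet, and Glynn (2026), like LvdL, obtain fast plug-in rates from an accurate estimate together with growth conditions. Bousquet and Zhivotovskiy (2019) obtain fast misspecified classification rates without a margin condition by allowing abstention.

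A fit that serves many losses is called an omnipredictor (Gopalan et al. 2022). Kim and Perdomo (2023) construct omnipredictors for finitely many treatments. Recent rate results concern binary or multiclass outcomes (Okoroafor, Kleinberg, and Kim 2025; Hu, Tian, and Yang 2026; Okoroafor 2026). Our fitting step adapts known tools: decision calibration (Zhao et al. 2021), defensive forecasting (Vovk, Takemura, and Shafer 2005), and the unbiased prediction method of Noarov et al. (2023). To our knowledge, the exponents for all costs and for average prices are new, as are the two separations between plug-in and value-based dose rules.

We observe $n$ independent copies of $(X,A,R)$, with dose $A\in\mathcal A\equiv[0,1]^k$ and outcome $R\in[0,1]$. Let $m_0(a,x)\equiv E[R\mid A=a,X=x]$. A cost is a bounded Borel function $c:\mathcal A\to\mathbb R$. Given a class $\mathcal F$ of rules, define

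$$\mathcal V_c(f)\equiv E[m_0(f(X),X)-c(f(X))],\qquad \mathcal R_c(f)\equiv\sup_{f'\in\mathcal F}\mathcal V_c(f')-\mathcal V_c(f).$$

We do not assume that $\mathcal F$ contains an optimal rule.

Fix $\beta\ge2$ and $L>0$, and let $r\equiv\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ consist of the curves $\mu:\mathcal A\to[0,1]$ whose partial derivatives of orders $1,\dots,r$ are bounded by $L$, with those of order $r$ being $(\beta-r)$-Hölder with constant $L$.

**(C1)** The density $p(a\mid x)$ of $A$ given $X$ is known and is at least $p_0>0$.

**(C2)** For every $x$, the curve $m_0(\cdot,x)$ lies in a known convex set $\mathcal H\subset\mathcal H_\beta$. One may take $\mathcal H=\mathcal H_\beta$.

**(C3)** $\mathcal F$ is countable and, for some $v\ge1$, its covering numbers satisfy $\sup_Q\log N(t,\mathcal F,L_1(Q))\le v\log(e/t)$ for $0<t\le1$.

Beyond measurability, nothing is assumed about how $m_0$ depends on $x$. Condition (C3) covers finite classes and coordinatewise VC-subgraph classes. Countability only avoids measurability problems.

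We write $\ell\equiv v\log n/n$ and $|\cdot|$ for the Euclidean norm. Positive constants $C$ and $\kappa$ depend only on $(k,\beta,L,p_0)$, and throughout $n$ exceeds such a constant.

## 2. A Plug-in Estimator That Is Robust for Every Cost

**Plug-in procedures.** A *fit* is a bounded function $m_n(a,x,u)$ computed from the data without reference to the cost. Here $u$ is the value of a uniform seed $U$, drawn independently for each future patient. Ordinary regression estimates do not depend on $u$.

A *plug-in procedure with tolerance $\epsilon$* consists of a fit and, for each cost, a rule $\hat f_c$ such that

$$m_n(\hat f_c(x,u),x,u)-c(\hat f_c(x,u))\ge\sup_a\{m_n(a,x,u)-c(a)\}-\epsilon .$$

We assume that suprema over doses are measurable. Values are averaged over $U$. We write $\mathbb E$ for expectation over a new $(X,U)$ with the fit held fixed, and let $\operatorname{Risk}(m)\equiv\mathbb E\int(m-m_0)^2\,da$.

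**Overview of the estimator.** Write $\mu\equiv m_n(\cdot,X,U)$ for the fitted curve, $\xi\equiv m_0(\cdot,X)-\mu$ for its error, $\mu_c\equiv\mu-c$, and $\hat a\equiv\hat f_c(X,U)$. For any rule $f$,

$$\mathcal V_c(f)-\mathcal V_c(\hat f_c)=\mathbb E[\mu_c(f(X))-\mu_c(\hat a)]+\mathbb E[\xi(f(X))-\xi(\hat a)].\tag{1}$$

The first term is at most $\epsilon$. LvdL control the second through norms of $\xi$, which need not be small in our model. We instead target the fit at the averages that appear in (1), in the spirit of van der Laan and Rubin (2006). These averages depend on the fit through $\hat a$, and a minimax argument resolves the circularity. A geometric lemma reduces the family of all costs to menus of $O(\epsilon^{-k/2})$ doses.

**Theorem 1 [Every cost].** *Suppose that (C1)–(C3) hold. Fix $\epsilon\in[1/n,1]$ and a finite library $\mathcal M$ of $[0,1]$-valued candidate regressions with $\log|\mathcal M|\le v\log n$. There is a plug-in procedure with tolerance $\epsilon$ and fitted curves in $\mathcal H$ such that, with probability at least $1-1/n$,*

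$$\sup_c\mathcal R_c(\hat f_c)\le\epsilon+C\left\{\frac{(v+\epsilon^{-k/2})\log n}{n}\right\}^{\frac{\beta}{2\beta+k}}$$

*and*

$$\operatorname{Risk}(m_n)\le\min_{m\in\mathcal M}\operatorname{Risk}(m)+C\ell .$$

*If a known coordinate of $X$ has a continuous distribution, then the randomization can be done once, at fitting time, so that $m_n$ and $\hat f_c$ do not depend on $u$. The bounds here and in Theorem 3 then hold with $\log n$ replaced by $\log^2n$.*

Define

$$\epsilon_n\equiv n^{-1/(2+k/\beta+k/2)}.$$

For fixed $v$, taking $\epsilon$ to be any constant multiple of $\epsilon_n$ gives regret $\epsilon_n$ up to logarithms.

If $\mathcal F$ consists of the plug-in rules of the members of $\mathcal M$, the one fit does asymptotically at least as well as the library in both risk and value. These are the two properties that LvdL contrast.

## 3. A Limit on All Plug-in Methods

A cost that depends only on the dose can still single out patients. Patients whose candidate doses are $\sqrt\epsilon$ apart can be charged amounts that differ by order $\epsilon$. A plug-in method must therefore be accurate within each of $\epsilon^{-k/2}$ groups, and each group requires $\epsilon^{-(2+k/\beta)}$ observations. The next theorem makes this precise.

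In all lower bounds, $P$ ranges over distributions with uniformly randomized doses and curves in $\mathcal H_\beta$.

**Theorem 2 [Lower bound for plug-in procedures].** *There is a class of two rules on $[0,1]^k$ such that every plug-in procedure with tolerance at most $\kappa\epsilon_n$ satisfies*

$$\sup_P\sup_cE_P\,\mathcal R_c(\hat f_c)\ge\kappa\epsilon_n .$$

*This holds even if $c$ is restricted to convex, increasing, $[0,1]$-valued costs with second derivatives bounded by $C$.*

The theorem allows any fitting method, and the choice among near-maximizers may depend on the data.

A value-based method does better for this class. It can compare the two rules through the empirical mean of $RK_h(f(X),A)/p(A\mid X)-c(f(X))$, where $K_h$ is the kernel of Lemma 2. The comparison has bias $O(h^\beta)$ and standard deviation $O\{(nh^k)^{-1/2}\}$. Its expected regret is therefore $O(n^{-1/(2+k/\beta)})$ for each $[0,1]$-valued cost.

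Thus the robustness advantage anticipated by LvdL is real when the family of costs is rich. With one drug, no amount of smoothness takes a plug-in method past $n^{-2/5}$.

## 4. Fast Rates for Linear Costs

We now take $c(a)=\lambda^\top a$, with prices $\lambda\in[0,1]^k$, and write $\lambda$ in place of the subscript $c$. Define the average regret

$$\overline{\mathcal R}\equiv\int_{[0,1]^k}\max\{\mathcal R_\lambda(\hat f_\lambda),0\}\,d\lambda .$$

The positive part prevents gains at one price from offsetting losses at another.

**Why a fast rate is possible.** Our targeting makes the second term of (1) at most of order $\eta\,\mathbb E|f(X)-\hat a|+\eta^2$, for a small $\eta$. If the fitted net curve is well peaked, the first term offsets all but $O(\eta^2)$ of this. So it is the *fitted* curve that must be regular. Every bounded curve has the required regularity on average over prices (Lemma 4). We can take this average because the fit does not change with the price.

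**Theorem 3 [Linear costs].** *Suppose that (C1)–(C3) hold and $\ell\le1$. The fit of Theorem 1 has plug-in rules $\hat f_\lambda$ with tolerance $k/n$ such that, with probability at least $1-1/n$:*

*(a) $\sup_\lambda\mathcal R_\lambda(\hat f_\lambda)\le C\ell^{\beta/(2\beta+k)}$.*

*(b) $\overline{\mathcal R}\le C\ell^{2(\beta-1)/(3\beta+k-2)}$.*

*(c) If every curve in $\mathcal H$ is $\tau$-strongly concave on $\mathcal A$, then $\sup_\lambda\mathcal R_\lambda(\hat f_\lambda)\le C_\tau\ell^{2(\beta-1)/(2\beta+k)}$, where $C_\tau$ also depends on $\tau>0$.*

Part (b) needs no concavity, margin, uniqueness, or interior maximum condition. By Markov's inequality, the regret exceeds $M$ times the bound in (b) on at most a fraction $1/M$ of prices. The exponent in (b) exceeds that in (a) exactly when $\beta>2$. It exceeds $1/2$ when $\beta>k+2$.

Part (c) gives a nearly $n^{-1}$ rate for smooth curves, as in LvdL, although the fit need not be consistent. It uses global concavity, whereas LvdL use local concavity.

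For lower bounds, let $\mathcal F_d$ consist of the rules $x\mapsto\Theta x$ on $[0,1]^d$, with $\Theta\in\mathbb Q^{k\times d}$ and each coordinate clipped to $[0,1]$. This class satisfies (C3) with $v=Cd$.

**Theorem 4 [Lower bounds for linear costs].** *Let $\mathcal F=\mathcal F_d$ with $2\le d\le n$. Every procedure, whether or not it is a plug-in procedure, satisfies:*

*(a) $\sup_PE_P\mathcal R_0(\hat f_0)\ge\kappa(d/n)^{\beta/(2\beta+k)}$.*

*(b) $\sup_PE_P\overline{\mathcal R}\ge\kappa(d/n)^{2(\beta-1)/(3\beta+k-2)}$.*

*(c) Over distributions with $\kappa$-strongly concave curves, $\sup_PE_P\overline{\mathcal R}\ge\kappa(d/n)^{2(\beta-1)/(2\beta+k)}$.*

*(d) If $\hat f_\lambda\in\mathcal F_d$ for all $\lambda$, then $\sup_PE_P\overline{\mathcal R}\ge\kappa n^{-\beta/(2\beta+k)}$.*

Parts (a)–(c) match Theorem 3 in both $n$ and $d$, up to logarithms. Part (d) covers OWL over $\mathcal F_d$ with any kernel, bandwidth, or penalty. For fixed $d$ and $\beta>2$, all such methods have polynomially larger worst-case average regret than our plug-in rule.

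## 5. Discussion

Whether plug-in methods are less robust than value-based methods depends on how many decisions one fit must support. For all costs they are, and the loss is the term $k/2$ in the reciprocal of the exponent. For linear costs there is no loss in the exponent. Reusing the fit then yields a faster rate at typical prices when $\beta>2$, though Theorem 4(a) shows that this gain cannot be guaranteed at a prespecified price.

Our results concern statistical limits. The estimator enumerates large nets, and it uses the assignment density and the smoothness class. We have not determined the rate for all costs when exact maximization is required. Efficient computation, observational data, and sequences of doses are natural next questions.

## 6. Proofs

We begin with four lemmas. A *score* is a function $s(a,x,\mu)$ of a dose, a covariate value, and a curve in $\mathcal H$. It must be measurable in $(a,x)$ and satisfy $|s|\le p_0/2$. Note that $p_0\le1$. Coordinate vectors are denoted by $\mathbf e_j$.

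**Lemma 1.** *Assume (C1) and (C2). Take finitely many scores, with weights $w_s>0$ that sum to one. There is a fit with curves in $\mathcal H$ such that, with probability at least $1-4n^{-2}$, every score satisfies*

$$\mathbb E\int s(a,X,\mu)\,\xi(a)\,da\le\frac3{p_0}\mathbb E\int s(a,X,\mu)^2da+C\frac{\log(n/w_s)}n.\tag{2}$$

*If a known coordinate of $X$ is continuous, the fit can be made free of $u$, with the last term multiplied by $\log n$.*

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal H$ has a finite $1/n$-net $\mathcal H_n\subset\mathcal H$ in supremum norm. Set $W_{s,0}\equiv w_s$ and process the observations in order.

At step $i$, let $S$ be the average of the scores with weights proportional to $W_{s,i-1}$. For each $x$, consider the matrix game with payoff

$$\Gamma(\mu,\nu)\equiv\int S(a,x,\mu)\{\nu(a)-\mu(a)\}\,da,\qquad\mu,\nu\in\mathcal H_n .$$

The mean of any mixed strategy for $\nu$ lies in $\mathcal H$. A net point $\mu$ within $1/n$ of that mean has expected payoff at most $1/(2n)$. By the minimax theorem, some distribution $q_i(\cdot\mid x)$ for $\mu$ has expected payoff at most $1/(2n)$ against every $\nu\in\mathcal H_n$. Choose the one of least Euclidean norm, which is measurable. Its payoff against any $\nu\in\mathcal H$, and in particular against $m_0(\cdot,x)$, is at most $1/n$.

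Now set

$$Z_{s,i}\equiv\sum_\mu q_i(\mu\mid X_i)\,s(A_i,X_i,\mu)\frac{R_i-\mu(A_i)}{p(A_i\mid X_i)},\qquad W_{s,i}\equiv W_{s,i-1}(1+Z_{s,i}).$$

The final fit uses $U$ to draw a curve from $n^{-1}\sum_iq_i(\cdot\mid x)$.

Let $E_{i-1}$ denote expectation given the first $i-1$ observations. We have $|Z_{s,i}|\le1/2$, and the choice of $q_i$ gives

$$E_{i-1}\sum_sW_{s,i}\le(1+1/n)\sum_sW_{s,i-1}.$$

By Markov's inequality, with probability at least $1-n^{-2}$ we have $\prod_i(1+Z_{s,i})\le en^2/w_s$ for all $s$.

Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the variable

$$\prod_i(1+Z_{s,i})^{-1}\exp\Big\{\sum_iE_{i-1}(Z_{s,i}-2Z_{s,i}^2)\Big\}$$

has mean at most one. With probability at least $1-n^{-2}$, it is at most $n^2/w_s$ for all $s$.

Moreover $n^{-1}\sum_iE_{i-1}Z_{s,i}=\mathbb E\int s\xi$, and Jensen's inequality gives $n^{-1}\sum_iE_{i-1}Z_{s,i}^2\le p_0^{-1}\mathbb E\int s^2$. On the two events above, therefore,

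$$\mathbb E\int\{s\xi-(2/p_0)s^2\}\le n^{-1}\log(en^4/w_s^2),\tag{3}$$

which implies (2).

For the last claim, cut the covariate space at the observed values of the continuous coordinate. With probability at least $1-n^{-2}$, all $n+1$ cells have masses $\pi_j\le\bar\pi\equiv4\log n/n$. Draw an independent seed $U_j$ for cell $j$, and use it for every $x$ in that cell.

Condition on the data. Let $Y_j$ and $V_j$ be the means of $\int s\xi$ and $\int s^2$ over cell $j$, given $U_j$. Then $Y_j^2\le V_j\le1$. With $b\equiv3/p_0$, the independent variables $Q_j\equiv Y_j-bV_j$ satisfy $Q_j^2\le(1+b)^2V_j$.

Put $\theta\equiv\{(1+b)^2\bar\pi\}^{-1}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\log Ee^{\theta\pi_jQ_j}\le\theta\pi_jE(Q_j+V_j).$$

So, except with probability $w_sn^{-2}$,

$$\sum_j\pi_jQ_j\le\sum_j\pi_jE(Q_j+V_j)+\theta^{-1}\log(n^2/w_s).$$

Because $b-1\ge2/p_0$, the sum on the right is at most the left side of (3). A union bound over $s$ finishes the proof. □

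**Lemma 2.** *For $0<h\le1$ there is a kernel $K_h$ on $\mathcal A^2$ with the following property. For $y,y'\in\mathcal A$, let $D\equiv K_h(y,\cdot)-K_h(y',\cdot)$ and $\rho\equiv\min(1,|y-y'|/h)$. Then, for all $\mu\in\mathcal H_\beta$,*

$$|D|\le Ch^{-k},\qquad\int D^2\le Ch^{-k}\rho^2,\qquad\Big|\int D\mu-\{\mu(y)-\mu(y')\}\Big|\le Ch^\beta\rho .$$

*Proof.* Let $P_0,\dots,P_r$ be the orthonormal polynomials for the weight $\omega(t)\equiv\max\{t(1-t),0\}$. For $k=1$, set

$$K_h(y,a)\equiv h^{-1}\omega(t)\sum_{j\le r}P_j(t)P_j(y),\qquad t\equiv\{a-(1-h)y\}/h .$$

For general $k$, take the product over coordinates. The kernel reproduces polynomials of degree at most $r$ and vanishes unless $|a-y|\le\sqrt k\,h$. It is bounded by $Ch^{-k}$ and is $Ch^{-k-1}$-Lipschitz in $y$. This gives the first two bounds.

The bias function $B(y')\equiv\int K_h(y',a)\mu(a)\,da-\mu(y')$ is unchanged when we subtract from $\mu$ its Taylor polynomial at $y$. Within distance $O(h)$ of $y$, the remainder is $O(h^\beta)$ and its gradient is $O(h^{\beta-1})$. Hence $|B(y)|\le Ch^\beta$ for every $y$, and $|B(y)-B(y')|\le Ch^{\beta-1}|y-y'|$ when $|y-y'|\le h$. □

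The next lemma is an analog of the polytope approximation bounds of Dudley (1974) and Bronshtein and Ivanov (1975). Its proof uses the change of variables of Minty (1962).

**Lemma 3.** *For every cost $c$ and $0<\epsilon\le1$, there is a menu of at most $C\epsilon^{-k/2}$ doses that contains an $\epsilon$-maximizer of $\mu-c$ for every $\mu\in\mathcal H_\beta$. Each dose on the menu costs at most $\inf c+2$.*

*Proof.* Gradients of curves in $\mathcal H_\beta$ are bounded by $L_1\equiv kL$ and are $L_1$-Lipschitz. For each $\mu$, choose an $\epsilon/4$-maximizer $a_\mu$ of $\mu_c$. Then $c(a_\mu)\le\inf c+2$.

The points $z_\mu\equiv\nabla\mu(a_\mu)+2L_1a_\mu$ lie in a bounded subset of $\mathbb R^k$. Partition this set into at most $C\epsilon^{-k/2}$ cells of diameter at most $(2L_1\epsilon)^{1/2}$. For each occupied cell, choose one curve $\nu$ with $z_\nu$ in that cell, and put $a_\nu$ on the menu.

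Suppose that $z_\mu$ and $z_\nu$ share a cell, and let $y\equiv a_\mu-a_\nu$. Near-optimality of $a_\nu$ for $\nu_c$, followed by Taylor's theorem, gives

$$\begin{aligned}\mu_c(a_\mu)-\mu_c(a_\nu)&\le\epsilon/4+\{\mu(a_\mu)-\mu(a_\nu)\}+\{\nu(a_\nu)-\nu(a_\mu)\}\\&\le\epsilon/4+\{\nabla\mu(a_\mu)-\nabla\nu(a_\nu)\}^\top y+L_1|y|^2\\&=\epsilon/4+(z_\mu-z_\nu)^\top y-L_1|y|^2\\&\le\epsilon/4+|z_\mu-z_\nu|^2/(4L_1)\le3\epsilon/4 .\end{aligned}$$

Thus $a_\nu$ is an $\epsilon$-maximizer of $\mu_c$. □

The last lemma is a form of the stability argument for perturbed leaders (Kalai and Vempala 2005).

**Lemma 4.** *For every bounded curve $\mu$ and $\eta>0$, there is a function $G_\mu\ge0$ with $\int_{[0,1]^k}G_\mu\,d\lambda\le k^2\eta^2$ such that, whenever $a'$ is an $\epsilon$-maximizer of $\mu_\lambda$,*

$$\sup_a\{\mu_\lambda(a)-\mu_\lambda(a')+\eta|a-a'|\}\le2\epsilon+G_\mu(\lambda).$$

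*Proof.* The function $\Phi(\lambda)\equiv\sup_a\mu_\lambda(a)$ is convex on $\mathbb R^k$, with coordinate slopes in $[-1,0]$. Put $t\equiv\sqrt k\,\eta$ and $G_\mu\equiv\sum_jG_j$, where

$$G_j(\lambda)\equiv\Phi(\lambda+t\mathbf e_j)+\Phi(\lambda-t\mathbf e_j)-2\Phi(\lambda)\ge0 .$$

Along each line in direction $\mathbf e_j$, the second derivative of $\Phi$ is a measure of mass at most one. The function $G_j$ is the convolution of this measure with $\max(t-|\cdot|,0)$. So $\int G_j\,d\lambda_j\le t^2$, which gives the integral bound.

Given $a$, choose $j$ with $|a_j-a'_j|\ge|a-a'|/\sqrt k$. Evaluating the two shifted suprema at $a$ and $a'$, in the better order, gives

$$\mu_\lambda(a)+\mu_\lambda(a')+\eta|a-a'|\le2\Phi(\lambda)+G_j(\lambda).$$

Finally use $\Phi(\lambda)\le\mu_\lambda(a')+\epsilon$. □

### Proof of Theorems 1 and 3

*A net of rules.* We use the following consequence of Haussler (1992, Theorem 3). Consider a countable class of $[0,B]$-valued functions with uniform $L_1$ covering numbers $N(\cdot)$. For a universal $\gamma>0$ and any $t>0$, every member $g$ satisfies $Pg\le2P_ng+t$, except with probability at most $4N(\gamma t)e^{-\gamma nt/B}$.

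Apply this to the functions $|f-f'|$ on the first half of the sample, with $t=C\ell$. An empirical $1/n$-net $\mathcal F'\subset\mathcal F$ can be chosen with $\log|\mathcal F'|\le Cv\log n$. With probability at least $1-n^{-2}$, it is a $C\ell$-net in $L_1(P)$. We apply Lemma 1 to the second half of the sample.

*Decision maps.* We define two finite families of maps $\phi$ from curves to doses.

For a price $\lambda$, round each coordinate to a multiple of $1/n$. Let $\phi(\mu)$ be a fixed maximizer of the net curve at the rounded price, and assign $\hat a\equiv\phi(\mu)$. This rule has tolerance $k/n$, and there are at most $(n+1)^k$ such maps.

For a general cost, assume without loss of generality that $\inf c=0$. Take the menu $a_1,a_2,\dots$ from Lemma 3 with accuracy $\epsilon/2$. Round $a_j$ and $c(a_j)\in[0,2]$ to multiples of $n^{-2}$, obtaining $b_j$ and $t_j$. Let $j(\mu)$ be the first maximizer of $\mu(b_j)-t_j$. Put $\phi(\mu)\equiv b_{j(\mu)}$ and assign $\hat a\equiv a_{j(\mu)}$.

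This rule has tolerance $\epsilon/2+Cn^{-2}\le\epsilon$, and $|\hat a-\phi(\mu)|\le Cn^{-2}$. The map $\phi$ depends on $c$ only through the rounded list. So the logarithm of the number of such maps is at most $C\epsilon^{-k/2}\log n$.

*Scores.* For each $f\in\mathcal F'$, each decision map $\phi$, and all powers of two $\alpha,h\in[n^{-2},1]$, take the score

$$s(a,x,\mu)\equiv\kappa\alpha h^k\{K_h(f(x),a)-K_h(\phi(\mu),a)\},$$

with $\kappa$ small enough that $|s|\le p_0/2$. For each $m\in\mathcal M$, also take the score $(p_0/6)\{m(a,x)-\mu(a)\}$. Give the price scores, the menu scores, and the library scores total weight $1/3$ each, spread uniformly. The net property and (2) hold together with probability at least $1-1/n$. We work on this event.

For a library score, (2) gives

$$\mathbb E\int\{2(m-\mu)\xi-(m-\mu)^2\}\le C\ell .$$

The left side equals $\operatorname{Risk}(m_n)-\operatorname{Risk}(m)$, which proves the risk bound.

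For the other scores, divide (2) by $\kappa\alpha h^k$ and apply Lemma 2 to both $m_0(\cdot,X)$ and $\mu$. With $\rho\equiv\min(1,|f(X)-\hat a|/h)$, we obtain

$$\mathbb E[\xi(f(X))-\xi(\hat a)]\le C\Big\{h^\beta\,\mathbb E\rho+\alpha\,\mathbb E\rho^2+\frac{\ell'}{\alpha h^k}\Big\}\tag{4}$$

for all $f\in\mathcal F$ and all $n^{-2}\le\alpha\le h\le1$. Here $\ell'=\ell$ for prices, and $\ell'=(v+\epsilon^{-k/2})\log n/n$ for general costs.

To justify this range, note that the inequality first holds for $f\in\mathcal F'$, for powers of two, and with $\phi(\mu)$ in place of $\hat a$. Rounding $\alpha$ and $h$ changes only constants. Passing to $f\in\mathcal F$ and to $\hat a$ changes the left side by at most $C\ell$, because $\xi$ is Lipschitz. It changes $\mathbb E\rho$ and $\mathbb E\rho^2$ by at most $C\ell/h$. The last term of (4) absorbs these changes. No continuity of $c$ is used.

*Uniform bounds.* If $\ell'\le1$, take $h=(\ell')^{1/(2\beta+k)}$ and $\alpha=h^\beta$. The right side of (4) is then at most $Ch^\beta$. By (1), this proves the regret bound of Theorem 1 and also Theorem 3(a). If $\ell'>1$, the bound follows from (1) and $|\xi|\le1$.

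*Average over prices.* Take $h=\ell^{1/(3\beta+k-2)}$ and $\alpha=h^\beta$. Since $\rho^2\le\rho\le|f(X)-\hat a|/h$, the right side of (4) is at most

$$\eta\,\mathbb E|f(X)-\hat a|+Ch^{2\beta-2},\qquad\eta\equiv Ch^{\beta-1}.$$

By (1) and Lemma 4,

$$\mathcal R_\lambda(\hat f_\lambda)\le\mathbb EG_\mu(\lambda)+2k/n+Ch^{2\beta-2}.$$

The right side is nonnegative, and the law of $\mu$ does not depend on $\lambda$. Integrating proves Theorem 3(b).

*Strong concavity.* Let $D\equiv|f(X)-\hat a|$. Since $\hat a$ is an exact maximizer at the rounded price,

$$\mu_\lambda(f(X))-\mu_\lambda(\hat a)\le k/n-\tau D^2/2 .$$

Take $h=\ell^{1/(2\beta+k)}$ and $\alpha=h^2\min\{1,\tau/(4C)\}$, with $C$ as in (4). By enlarging $C_\tau$, we may assume that $n$ is large enough that $\alpha\ge n^{-2}$. Then (1) is at most

$$k/n+\mathbb E[Ch^{\beta-1}D-\tau D^2/4]+C_\tau h^{2\beta-2}.$$

Maximizing over $D$ proves Theorem 3(c).

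For a fit free of $u$, use the last claim of Lemma 1 throughout. This multiplies $\ell$ and $\ell'$ by $\log n$. □

### Conventions for the lower bounds

Let $A$ be uniform and independent of $X$, and let $R$ be Bernoulli with mean $m_\sigma(A,X)$. Here $\sigma$ is a vector of independent uniform signs. Fix a smooth function $\psi:\mathbb R^k\to[0,1]$ that equals one for $|y|\le1/4$ and zero for $|y|\ge1/2$.

Each $m_\sigma(\cdot,x)$ below is the sum of $1/2$, a smooth function multiplied by $\kappa_0$, and disjoint bumps of width $h\le1$ and height $\Delta\equiv\kappa_1h^\beta$. We choose $\kappa_0$ small and then $\kappa_1$ much smaller. All curves then lie in $\mathcal H_\beta$ and take values in $[1/4,3/4]$.

Suppose that a sign controls one bump, at covariate values of total mass at most $w$. Flipping the sign changes the law of the sample by a Kullback–Leibler divergence of at most $C\kappa_1^2nwh^{2\beta+k}$. By Pinsker's inequality, for small $\kappa_1$:

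**(T)** If $nwh^{2\beta+k}\le8^k$, then every guess of that sign is wrong with probability at least $1/4$.

### Proof of Theorem 2

Let $f_1(x)\equiv(\mathbf 1+x)/8$ and $f_2(x)\equiv f_1(x)+\mathbf e_1/2$. Put $h\equiv\epsilon_n^{1/\beta}$ and $\delta\equiv h^{\beta/2}$. Then $\delta\le h\le1/4$ and $\Delta=\kappa_1\delta^2=\kappa_1\epsilon_n$.

Let $X$ be uniform on $8\delta\mathbb Z^k\cap[0,1]^k$. Each point has mass at most $(8\delta)^k$, and $n\delta^kh^{2\beta+k}=1$, so (T) applies.

Define $c_0(a)\equiv\kappa_0(|a|^2+\mathbf 1^\top a)$ and $\varphi(y)\equiv\sin^2(2\pi y_1)+\sum_{j\ge2}y_j^2$. For $a\in\mathcal A$, the quantity $\varphi(a-f_1(x))$ is at least the squared distance from $a$ to $\{f_1(x),f_2(x)\}$, and it vanishes at these two doses. Set

$$\begin{aligned}m_\sigma(a,x)&\equiv\tfrac12+c_0(a)-\kappa_0\varphi(a-f_1(x))+\sigma_x\Delta\,\psi\{(a-f_2(x))/h\},\\ c_\pm(a)&\equiv c_0(a)+\Delta\sum_{x'}(\sigma_{x'}\pm\tfrac12)\,\psi\{(a-f_2(x'))/\delta\},\end{aligned}$$

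where $x'$ runs over the grid. The bumps in $c_\pm$ are disjoint, and their first and second derivatives are $O(\kappa_1)$. Thus $c_\pm$ have all the properties stated in the theorem.

Fix $x$, and let $B_j$ be the ball of radius $\delta/4$ around $f_j(x)$. The net curve $m_\sigma(\cdot,x)-c_\pm$ behaves as follows.

- On $B_1$ its maximum is $1/2$, attained at $f_1(x)$.
- On $B_2$ its maximum is $1/2\mp\Delta/2$, attained at $f_2(x)$.
- Elsewhere it is at most $1/2-\kappa_0\delta^2/16+5\Delta/2\le1/2-\Delta$.

So $f_1$ is optimal under $c_+$, and any dose outside $B_1$ loses at least $\Delta/2$. Likewise $f_2$ is optimal under $c_-$, and any dose outside $B_2$ loses at least $\Delta/2$.

From the fitted curve $\mu=m_n(\cdot,x,u)$, form

$$T\equiv\sup_{B_2}(\mu-c_0)-\sup_{B_1}(\mu-c_0).$$

This statistic is computed without knowledge of $\sigma$, because the fit does not depend on the cost.

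Suppose that the tolerance is at most $\Delta/4$. If $\hat f_{c_+}(x,u)\in B_1$, then $T\le(\sigma_x+3/4)\Delta$. If $\hat f_{c_-}(x,u)\in B_2$, then $T\ge(\sigma_x-3/4)\Delta$. When both hold, $T$ has sign $\sigma_x$. By (T), at least one of them fails with probability at least $1/4$. Averaging over $x$ and $\sigma$ gives

$$E[\mathcal R_{c_+}(\hat f_{c_+})+\mathcal R_{c_-}(\hat f_{c_-})]\ge\Delta/8 .$$

Hence some $\sigma$ and one of its two costs give expected regret at least $\Delta/16$. □

### Proof of Theorem 4

*Part (a).* Let $X$ be uniform on $\mathbf e_1,\dots,\mathbf e_d$. On these points $\mathcal F_d$ approximates every rule. Take $m_\sigma(a,\mathbf e_i)\equiv1/2+\sigma_i\Delta\psi(a/h)$ with $h=(d/n)^{1/(2\beta+k)}$. Guess $\sigma_i=1$ when the dose $a$ assigned to $\mathbf e_i$ has $\psi(a/h)>1/2$. A wrong guess entails a loss of at least $\Delta/2$ at $\mathbf e_i$, and (T) gives the result.

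*Parts (b) and (c).* Let $q\equiv\lfloor d/2\rfloor$ and $h\equiv1/N$, with $N$ and $J$ chosen as follows.

- For (b), take $N=\lceil(n/q)^{1/(3\beta+k-2)}\rceil$ and $J=\lceil N^{\beta-2}\rceil$.
- For (c), take $N=\lceil(n/q)^{1/(2\beta+k)}\rceil$ and $J=1$.

Let $X$ be uniform on the points $x_{ij}\equiv\mathbf e_{2i-1}+(j/J)\mathbf e_{2i}$, for $1\le i\le q$ and $1\le j\le J$. In both cases $nh^{2\beta+k}/(qJ)\le1$, so (T) applies. Set

$$m_\sigma(a,x_{ij})\equiv\frac12+\kappa_0\Big\{\frac{ja_1-a_1^2/2}J-\sum_{l\ge2}\Big(a_l+\frac{a_l^2}2\Big)\Big\}+\Delta\sum_{t=1}^N\sigma_{ijt}\,\psi\Big(\frac ah-\big(t-\tfrac12\big)\mathbf e_1\Big).$$

For $J=1$, these curves are $\kappa_0/2$-strongly concave.

In both cases the curves decrease in $a_2,\dots,a_k$, so replacing $a$ by $a_1\mathbf e_1$ never lowers the net outcome. Let $g(y)$ be the derivative of $y\mapsto m_\sigma(y\mathbf e_1,x_{ij})$. Since $J\le2h^{2-\beta}$, this slope decreases strictly from $\kappa_0j/J$ to $\kappa_0(j-1)/J$.

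At each price there is therefore an index $j_0$ such that the optimal first coordinate is $0$ for $j<j_0$, is $1$ for $j>j_0$, and is some $b_i\in[0,1]$ for $j=j_0$. Clipping $b_i+j-j_0$ gives these doses, so $\mathcal F_d$ approximates the optimal rule arbitrarily well. Regret may thus be computed against the pointwise optimum.

We next argue as in the mixture representation of Schervish (1989). Fix $x_{ij}$, the seed, and $\lambda_2,\dots,\lambda_k$. Let $b(\lambda_1)$ be the first coordinate of the assigned dose. The loss at $x_{ij}$ is at least

$$\int_0^1\{g(y)-\lambda_1\}\big[I\{\lambda_1<g(y)\}-I\{y<b(\lambda_1)\}\big]\,dy .$$

Let $\hat g(y)$ be the measure of the set $\{\lambda_1\in[0,1]:y<b(\lambda_1)\}$. The integral of $\lambda_1$ over this set is at least $\hat g(y)^2/2$. So the loss, integrated over $\lambda_1$, is at least $\frac12\int_0^1(\hat g-g)^2dy$.

On the $t$th interval of length $h$, the two possible slopes are at squared $L_2$ distance of order $h^{2\beta-1}$. Guess $\sigma_{ijt}$ by choosing the one nearer to $\hat g$. By (T), this interval contributes at least $\kappa h^{2\beta-1}$ in expectation. Summing over the $N$ intervals and averaging over the remaining variables gives $E\overline{\mathcal R}\ge\kappa h^{2\beta-2}$. This proves both parts.

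*Part (d).* Let $X$ be uniform on $x_j\equiv\mathbf e_1+(j/2)\mathbf e_2$, for $j=0,1,2$. Take $h=n^{-1/(2\beta+k)}$, a single sign $\sigma$, and $(b_0,b_1,b_2)\equiv(1,-2,1)$. Set

$$m_\sigma(a,x_j)\equiv\tfrac12+\kappa_0\Big(b_ja_1-\sum_{l\ge2}a_l\Big)+\sigma(1-j)\Delta\,\psi\{(a-\mathbf e_1)/h\}.$$

Fix a price with $\lambda_1\le\kappa_0/2$. The net curves decrease in $a_2,\dots,a_k$. Their slopes in $a_1$ lie in $[\kappa_0/4,5\kappa_0/4]$ at $x_0$ and $x_2$, and are at most $-2\kappa_0$ at $x_1$.

The first coordinate of any rule in $\mathcal F_d$ is monotone in $j$. Suppose that it is nondecreasing. Lowering the doses at $x_0$ and $x_1$ to zero gains at least as much at $x_1$ as it loses at $x_0$. Changing the dose at $x_2$ to $\mathbf e_1$ loses nothing. So the rule is no better than $(0,0,\mathbf e_1)$. Symmetrically, a nonincreasing rule is no better than $(\mathbf e_1,0,0)$.

Both of these rules belong to $\mathcal F_d$, and the value of the second minus that of the first is $2\sigma\Delta/3$. The direction of $\hat f_\lambda$ is therefore a guess of $\sigma$, and an error costs at least $2\Delta/3$. By (T), the expected regret is at least $\Delta/6$ at each such price. These prices have measure $\kappa_0/2$, which proves (d). □
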